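\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\di}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\cone}{cone}
\newcommand{\Reg}{\mathrm{Reg}}

\title{An Elementary Proof of the Least Singular Value Criterion\\
for Metric 2-Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric 2-regularity describes set-valued mappings that may be singular at a
point but regain metric regularity at a linear rate along a direction. Jelitte
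and Mordukhovich characterize this property, and compute its exact bound, by
the subderivative of the least singular value function. We give a short proof
of their theorem from the definitions. It consists of minimizing one explicit
function over the graph and extracting convergent subsequences, and it invokes
no regularity criterion, variational principle, or subdifferential calculus.
The proof also covers unbounded graphical derivatives, for which the original
statement needs a correction. The same minimization characterizes Gfrerer
regularity. We further give direct proofs of the accompanying subderivative
estimate and of the sufficient condition for polyhedral mappings.
\end{abstract}

\section{Introduction}

A smooth mapping is \emph{metrically regular} around a point exactly when its
transposed Jacobian has a positive least singular value there, and the
reciprocal of this value is the exact regularity bound. By the Mordukhovich
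criterion \cite{Mo93}, the same holds for closed-graph set-valued mappings in
finite dimensions, with the coderivative in place of the transposed Jacobian;
see \cite{DR,Io,Mo18,RW} for the theory and its uses.

At singular points one needs weaker notions. For smooth mappings, the classical
one is the \emph{2-regularity} of Tret'yakov \cite{Tr} and Avakov \cite{Av}.
Two set-valued counterparts are Gfrerer's \emph{metric pseudo-regularity}
\cite{Gf}, recently applied to covering theorems in \cite{IJ}, and Jelitte's
\emph{metric 2-regularity} \cite{J}. Jelitte and Mordukhovich \cite{JM} treat
both through the \emph{least singular value} (LSV) function. Their central
result, \cite[Theorem~6]{JM}, says that metric 2-regularity at a singular point
amounts to uniform positivity of a subderivative of this function.

The proof in \cite{JM} has three layers, each established elsewhere: the
Mordukhovich criterion with its exact bound, a directional reformulation of it
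\cite[Lemma~8]{JM}, and \cite[Theorem~4.18]{J}. The first layer is commonly
obtained from Ekeland's principle and generalized differential calculus. A
self-contained proof of it is in \cite[Theorem~9.40]{RW}, and Nam and
Lafferriere \cite{NL} give a simplified one through the subdifferential
criterion for Lipschitz continuity.

Here all three layers are replaced by two short lemmas and a compactness
argument. The main device is a smoothed penalty whose slope is everywhere
strictly below the required rate. Fermat's rule then produces a normal vector
directly, with no sum rule and no loss in the constant. Minimizing a penalized
residual is the scheme behind Ioffe's regularity criteria \cite{Io}, and passing
to smooth auxiliary problems is in the spirit of Mordukhovich's method of metric
approximations; see \cite{Mo18}. The content of both lemmas is classical, and
only the economy of the resulting proof is claimed. The text of \cite{J} was
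not available to us, so we cite it as reported in \cite{JM}; our compactness
step may overlap with the argument given there.

Section~\ref{s.pre} fixes the notation. Sections~\ref{s.mr} and~\ref{s.m2r}
contain the entire proof of the main theorem. Section~\ref{s.gf} treats Gfrerer
regularity. Section~\ref{s.app} shortens the proofs of
\cite[Theorems~2 and~8]{JM}, by which the criterion is verified in practice.
Section~\ref{s.con} concludes.

\section{Basic Definitions and Notation}\label{s.pre}

All spaces are Euclidean, and $\B$ is the closed unit ball. We use the
conventions $\inf\varnothing=\infty$, $1/0=\infty$, and $1/\infty=0$. For a
closed set $G$ and $x\in G$, the \emph{tangent cone} $T_G(x)$ consists of the
limits of $(x_k-x)/t_k$ with $x_k\in G$ and $t_k\searrow0$. The \emph{normal
cone} $N_G(x)$ consists of the limits of vectors from the polar cones
$T_G(x_k)^\circ$ with $G\ni x_k\to x$; it is empty for $x\notin G$. It is
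immediate from these definitions that $N_G$ has closed graph and that
\emph{Fermat's rule} holds: if $x$ minimizes $f$ over $G$ and $f$ is
differentiable at $x$, then $-\nabla f(x)\in T_G(x)^\circ\subset N_G(x)$.

Throughout, $S:\R^n\rightrightarrows\R^m$ has closed graph $G$. Its
\emph{graphical derivative} and \emph{coderivative} are
\[
DS(u|y)(w):=\{\eta\mid (w,\eta)\in T_G(u,y)\},\qquad
D^*S(u|y)(z):=\{p\mid (p,-z)\in N_G(u,y)\}.
\]
The \emph{subderivative} of a function $\varphi$ finite at $x$ is
\[
d\varphi(x)(\omega):=\liminf_{t\searrow0,\ \omega'\to\omega}
\frac{\varphi(x+t\omega')-\varphi(x)}{t}.
\]

\begin{definition}[\cite{J,JM}]
The \emph{LSV function} of the coderivative of $S$ is
\[
\Reg(u,y):=\inf\{\|p\|\mid (p,-z)\in N_G(u,y),\ \|z\|=1\}.
\]
\end{definition}

Thus $\Reg=\infty$ outside $G$. Since $N_G$ has closed graph and the unit
sphere is compact, $\Reg$ is lower semicontinuous and the infimum is attained
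when finite.

\section{Metric Regularity via Smooth Minimization}\label{s.mr}

We begin with the only existence argument of the paper.

\begin{lemma}\label{l.min}
Let $(u,y)\in G$, $v\in\R^m$, $\kappa>0$, and $r>\|y-v\|$. Suppose that
$\Reg(a,b)\ge1/\kappa$ whenever $\|a-u\|/\kappa+\|b-v\|<r$. Then
\begin{equation}\label{e.est}
\di[u,S^{-1}(v)]\le\kappa\|y-v\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $0<\alpha<r-\|y-v\|$. The continuous coercive function
\[
f(a,b):=\sqrt{\kappa^{-2}\|a-u\|^2+\alpha^2}+\|b-v\|
\]
has a minimizer $(a,b)$ over $G$, and
\begin{equation}\label{e.loc}
\|a-u\|/\kappa+\|b-v\|\le f(a,b)\le f(u,y)=\alpha+\|y-v\|<r.
\end{equation}
If $b\ne v$, then $f$ is differentiable at $(a,b)$ with
$\|\nabla_af\|<1/\kappa$ and $\|\nabla_bf\|=1$. Fermat's rule gives
$\Reg(a,b)<1/\kappa$, contrary to the assumption. Hence $b=v$, so
$a\in S^{-1}(v)$, and letting $\alpha\searrow0$ in \eqref{e.loc} yields
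\eqref{e.est}.
\end{proof}

For a point $(\hat u,\hat y)\in G$ and a constant $\kappa>0$, consider the
following properties.
\begin{itemize}
\item[\bf(P1)] \emph{Metric regularity:}
$\di[u,S^{-1}(v)]\le\kappa\di[v,S(u)]$ for all $(u,v)$ near $(\hat u,\hat y)$.
\item[\bf(P2)] \emph{Lipschitz-like inverse:} for some $\theta>0$ and all
$y,v\in\hat y+\theta\B$,
\[
S^{-1}(y)\cap(\hat u+\theta\B)\subset S^{-1}(v)+\kappa\|y-v\|\B.
\]
\item[\bf(P3)] \emph{Covering:} for some $\theta>0$ and all $u$ and $\tau\ge0$
with $\|u-\hat u\|+\tau\le\theta$,
\[
\big(S(u)\cap(\hat y+\theta\B)\big)+\tau\B\subset S(u+\kappa\tau\B).
\]
\item[\bf(P4)] \emph{LSV bound:} $\Reg(\hat u,\hat y)\ge1/\kappa$.
\end{itemize}

\begin{lemma}\label{l.point}
Each of {\rm(P1)--(P3)} is equivalent to the condition that
\begin{equation}\label{e.star}
\text{\eqref{e.est} holds for all $(u,y,v)$ near $(\hat u,\hat y,\hat y)$
with $(u,y)\in G$.}
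\end{equation}
Moreover, $\Reg(\hat u,\hat y)>1/\kappa$ implies \eqref{e.star}, and
\eqref{e.star} implies {\rm(P4)}.
\end{lemma}

\begin{proof}
As $S^{-1}(v)$ is closed, (P2) and (P3) restate \eqref{e.star}; to pass from
(P3) to \eqref{e.star}, take $\tau=\|y-v\|$. Property (P1) requires
\eqref{e.est} also for those $y\in S(u)$ that lie outside a fixed neighborhood
of $\hat y$. This follows from \eqref{e.star}: as $(u,v)\to(\hat u,\hat y)$,
the left side of \eqref{e.est} is at most
$\|u-\hat u\|+\kappa\|\hat y-v\|\to0$, while for such $y$ the right side stays
bounded away from zero.

If $\Reg(\hat u,\hat y)>1/\kappa$, then $\Reg>1/\kappa$ near $(\hat u,\hat y)$,
and Lemma~\ref{l.min} with a fixed small $r$ gives \eqref{e.star}.

Finally, assume \eqref{e.star}. Take $(u,y)\in G$ near $(\hat u,\hat y)$ and
$(p,-z)\in T_G(u,y)^\circ$. For small $t>0$, estimate \eqref{e.est} with
$v=y-tz$ provides $h_t$ such that $\|h_t\|\le\kappa\|z\|$ and
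$(u+th_t,y-tz)\in G$. A cluster point $h$ of $h_t$ as $t\searrow0$ satisfies
$(h,-z)\in T_G(u,y)$, whence
\[
\|z\|^2\le-\langle p,h\rangle\le\kappa\|p\|\,\|z\|.
\]
The inequality $\|z\|\le\kappa\|p\|$ passes to the limit. It therefore holds on
$N_G(\hat u,\hat y)$, which gives (P4).
\end{proof}

\section{The Criterion for Metric 2-Regularity}\label{s.m2r}

Fix $(\bar u,\bar y)\in G$ and a unit direction $w$, and put
$E:=DS(\bar u|\bar y)(w)$. For $\varepsilon,\delta,\rho>0$, let
\begin{align*}
K_{\varepsilon,\delta}(\bar u;w)&:=\bar u+\big(\varepsilon\B\cap
\cone(w+\delta\B)\big),\\
W_\rho(\varepsilon,\delta)&:=\big\{(u,y)\in G\ \big|\
u\in K_{\varepsilon,\delta}(\bar u;w)\setminus\{\bar u\},\
\|y-\bar y\|\le\rho\|u-\bar u\|\big\},
\end{align*}
where $\cone Z:=\bigcup_{\gamma\ge0}\gamma Z$. For $i=1,\dots,4$ and $c>0$,
denote by $P_i(\rho,c)$ the following assertion:
\begin{quote}
For some $\varepsilon,\delta>0$, property (P$i$) holds at every point
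$(u,y)\in W_\rho(\varepsilon,\delta)$ with $\kappa=c/\|u-\bar u\|$.
\end{quote}
These are the four assertions of \cite[Lemma~8]{JM} for
$\Psi(u)=S(u)\cap(\bar y+\rho\|u-\bar u\|\B)$. The third is written there with
$\tau$ rescaled, and the last two include $u=\bar u$, where they are trivial.

\begin{definition}[\cite{J,JM}]\label{d.m2r}
Let $E\neq\varnothing$. The mapping $S$ is \emph{metrically 2-regular} around
$(\bar u,\bar y)$ relative to $w$ with constant $c>0$ if $P_1(\rho,c)$ holds
for some $\rho>\sup_{\eta\in E}\|\eta\|$.
\end{definition}

This definition presupposes that $E$ is bounded, and so does
\cite[Theorem~6]{JM}, whose statement involves $\max_{\eta\in E}\|\eta\|$. That
theorem is the equivalence of (a)--(c) below together with the exact bound. We
add assertion (d), which remains meaningful for unbounded $E$.

\begin{theorem}\label{t.main}
Let $E\ne\varnothing$, and consider the following assertions.
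\begin{itemize}
\item[\bf(a)] $S$ is metrically 2-regular around $(\bar u,\bar y)$ relative to
$w$ with some constant $c>0$.
\item[\bf(b)] $P_1(\rho,c),\dots,P_4(\rho,c)$ hold for some $c>0$ and some
$\rho>\sup_{\eta\in E}\|\eta\|$.
\item[\bf(c)] If $\Reg(\bar u,\bar y)=0$, then
$\inf_{\eta\in E}d\Reg(\bar u,\bar y)(w,\eta)>0$.
\item[\bf(d)] There is $c>0$ such that $P_1(\rho,c),\dots,P_4(\rho,c)$ hold for
every $\rho>0$.
\end{itemize}
Then {\rm(c)} and {\rm(d)} are equivalent, and for bounded $E$ all four
assertions are equivalent. If $\Reg(\bar u,\bar y)=0$, then the infimum of the
constants $c$ in {\rm(d)}, and for bounded $E$ also in {\rm(a)} and {\rm(b)},
equals
\[
\sup_{\eta\in E}\ \frac1{d\Reg(\bar u,\bar y)(w,\eta)}.
\]
All this remains true if only one of the $P_i$ is required in {\rm(b)} and
{\rm(d)}.
\end{theorem}

\begin{proof}
Define
\begin{equation}\label{e.q}
q(\eta):=\liminf_{t\searrow0,\ (w',\eta')\to(w,\eta)}
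\frac{\Reg(\bar u+tw',\bar y+t\eta')}{t},\qquad
\sigma:=\inf_{\eta\in\R^m}q(\eta).
\end{equation}
Since $\Reg=\infty$ outside $G$, we have $q=\infty$ outside $E$. If
$\Reg(\bar u,\bar y)=0$, then $q=d\Reg(\bar u,\bar y)(w,\cdot)$; otherwise
$q\equiv\infty$ by lower semicontinuity. Thus (c) says that $\sigma>0$, and the
claimed exact bound is $1/\sigma$.

\smallskip\noindent
{\bf Step 1.} \emph{If $c>1/\sigma$, then $P_i(\rho,c)$ holds for all $i$ and
all $\rho>0$.} Suppose that some $P_i(\rho,c)$ fails. By Lemma~\ref{l.point},
there are $(u_k,y_k)\in W_\rho(1/k,1/k)$ with
\[
\Reg(u_k,y_k)\le t_k/c,\qquad t_k:=\|u_k-\bar u\|.
\]
Then $t_k\to0$ and $(u_k-\bar u)/t_k\to w$, while the vectors
$(y_k-\bar y)/t_k\in\rho\B$ have a cluster point $\eta$. Hence
$\sigma\le q(\eta)\le1/c$, a contradiction.

\smallskip\noindent
{\bf Step 2.} \emph{If some $P_i(\rho,c)$ holds, then $q(\eta)\ge1/c$ whenever
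$\|\eta\|<\rho$.} Take $\varepsilon,\delta$ from $P_i(\rho,c)$. For small $t>0$
and $(w',\eta')$ near $(w,\eta)$, the point $(\bar u+tw',\bar y+t\eta')$ lies
either outside $G$ or in $W_\rho(\varepsilon,\delta)$. The value of $\Reg$
there is $\infty$ in the first case, and it is at least $t\|w'\|/c$ in the
second by Lemma~\ref{l.point}. Divide by $t$ and pass to the limit.

\smallskip
By Step~1, every $c>1/\sigma$ works in (d), and hence in (a) and (b) when $E$
is bounded. By Step~2, any $c$ that works in (a), (b), or (d), even for a
single $i$, satisfies $q\ge1/c$ on $E$, that is, $c\ge1/\sigma$. This proves
all the claims.
\end{proof}

The next example shows that (c) does not imply (a) for unbounded $E$, so that a
change such as (d) is necessary.

\begin{example}
Let $S(u):=\{y\in\R\mid u^2\le y\le1\}$, $(\bar u,\bar y):=(0,0)$, and $w:=1$.
Near the origin, $\Reg(u,y)$ equals $2|u|$ if $y=u^2$ and $\infty$ otherwise.
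Thus $\sigma=2$, and (c) holds. However, $E=[0,\infty)$, so no $\rho$ is
admissible in Definition~\ref{d.m2r}. Allowing $\rho=\infty$ would not help,
since $\Reg(u,1)=0$ for $|u|<1$.
\end{example}

\section{The Criterion for Gfrerer Regularity}\label{s.gf}

We keep the unit direction $w$ and the function $q$ from \eqref{e.q}.

\begin{definition}[\cite{Gf,JM}]
The mapping $S$ is \emph{Gfrerer regular} around $(\bar u,\bar y)$ relative to
$(w,\eta)$ with constant $c>0$ if, for some $\varepsilon,\delta>0$,
\begin{equation}\label{e.gf}
\|u-\bar u\|\di[u,S^{-1}(v)]\le c\di[v,S(u)]
\end{equation}
whenever $(u,v)\in K_{\varepsilon,\delta}((\bar u,\bar y);(w,\eta))$ and
$\di[v,S(u)]\le\delta\|u-\bar u\|^2$.
\end{definition}

The subderivative criterion for this property is derived in
\cite[Theorem~11]{JM} from two results of \cite{Gf}. Because Lemma~\ref{l.min}
specifies the region on which $\Reg$ is tested, it gives the criterion
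directly.

\begin{theorem}\label{t.gf}
For every $\eta\in\R^m$, the infimum of the constants of Gfrerer regularity
relative to $(w,\eta)$ is $1/q(\eta)$. In particular, this property holds if
and only if $q(\eta)>0$.
\end{theorem}

\begin{proof}
Suppose that $c>0$ is not such a constant. Choose $(u_k,v_k)$ violating
\eqref{e.gf} for $\varepsilon=\delta=1/k$, and put $t_k:=\|u_k-\bar u\|$. Then
$t_k>0$, since otherwise $v_k\in S(u_k)$ and \eqref{e.gf} holds. Moreover,
$t_k\to0$ and $(u_k-\bar u,v_k-\bar y)/t_k\to(w,\eta)$. A point
$y_k\in S(u_k)$ nearest to $v_k$ satisfies $\|y_k-v_k\|\le t_k^2/k$, and
$(u_k,y_k,v_k)$ violates \eqref{e.est} for $\kappa=c/t_k$. Lemma~\ref{l.min}
with $r=2t_k^2/k$ therefore gives $(a_k,b_k)$ such that
\[
\|a_k-u_k\|<2ct_k/k,\qquad \|b_k-v_k\|<2t_k^2/k,\qquad \Reg(a_k,b_k)<t_k/c.
\]
Both displacements are $o(t_k)$, so $q(\eta)\le1/c$.

Conversely, let $c$ be such a constant. For small $t>0$ and $(w',\eta')$ near
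$(w,\eta)$, the point $x:=(\bar u+tw',\bar y+t\eta')$ is interior to
$K_{\varepsilon,\delta}((\bar u,\bar y);(w,\eta))$. If $x\in G$, then
$\di[v,S(u)]\le\|y-v\|\le\delta\|u-\bar u\|^2$ for all $(u,y)\in G$ and $(u,v)$
near $x$. So \eqref{e.gf} gives \eqref{e.star} at $x$ for every
$\kappa>c/(t\|w'\|)$, and Lemma~\ref{l.point} yields $\Reg(x)\ge t\|w'\|/c$.
This bound is trivial for $x\notin G$. Hence $q(\eta)\ge1/c$.
\end{proof}

\begin{remark}
Being a lower limit, $q$ is lower semicontinuous. If the closed set $E$ is
nonempty and bounded, then $q$ attains its infimum. In this case metric
2-regularity relative to $w$ is equivalent to Gfrerer regularity relative to
$(w,\eta)$ for all $\eta$, as stated in \cite[Theorem~12]{JM}.
\end{remark}

\section{Subderivative Estimates and Polyhedral Mappings}\label{s.app}

To apply Theorem~\ref{t.main}, one needs a lower bound for the subderivative.
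Let $\bar\xi\in\D\subset\R^d$, and let $\A$ map an open set containing $\D$
into $\R^{s\times m}$. Let $\Gamma:\D\times\R^m\rightrightarrows\R^s$ be outer
semicontinuous, and positively homogeneous in its second argument. Put
\[
\ell(\xi):=\inf_{\|z\|=1}\di[0,\A(\xi)z+\Gamma(\xi,z)]\quad\text{for }\xi\in\D,
\]
and $\ell:=\infty$ elsewhere. With $A:=\A(\bar\xi)$ and
$H:=\Gamma(\bar\xi,\cdot)$, define
\[
Z_0:=\{z\mid\|z\|=1,\ 0\in Az+H(z)\},\qquad
M:=\bigcup_{\nu\ne0}\big(A\nu+H(\nu)\big).
\]
The set $Z_0$ is compact, and it is nonempty exactly when $\ell(\bar\xi)=0$.

\begin{theorem}\label{t.sub}
Suppose that $Z_0\ne\varnothing$ and that the semiderivative
$B:=\lim_{t\searrow0,\,\omega'\to\omega}(\A(\bar\xi+t\omega')-A)/t$ exists. Let
$c\ge0$ be such that, for each $z\in Z_0$,
\begin{equation}\label{e.calm}
\di[\zeta,H(z')]\le c\|\xi-\bar\xi\|
\end{equation}
for all $(\xi,z',\zeta)\in\gph\Gamma$ near $(\bar\xi,z,-Az)$ with $\|z'\|=1$.
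Then
\[
d\ell(\bar\xi)(\omega)+c\|\omega\|\ge\min_{z\in Z_0}\di[0,Bz+M].
\]
\end{theorem}

\begin{proof}
We may assume that $\gamma:=d\ell(\bar\xi)(\omega)<\infty$. Choose
$t_k\searrow0$, $\omega_k\to\omega$, unit vectors $z_k\to z$, and
$\zeta_k\in\Gamma(\bar\xi+t_k\omega_k,z_k)$ such that
$\|\A(\bar\xi+t_k\omega_k)z_k+\zeta_k\|/t_k\to\gamma$. By the definition of $B$,
\[
\|Bz+(Az_k+\zeta_k)/t_k\|\to\gamma.
\]
In particular $\zeta_k\to-Az$, and so $z\in Z_0$. For large $k$,
\eqref{e.calm} gives $h_k\in H(z_k)$ with
$\|h_k-\zeta_k\|\le ct_k\|\omega_k\|$. Homogeneity yields
$(Az_k+h_k)/t_k\in M$, and therefore $\di[0,Bz+M]\le\gamma+c\|\omega\|$.
\end{proof}

\begin{remark}
This contains \cite[Theorem~2]{JM}. Let $\Theta$ be the closure of
$\cone\bigcup_{\|z\|=1}H(z)$. That theorem assumes \eqref{e.calm} near
$(\bar\xi,z,0)$, the condition $(A\dom H)\cap(-\Theta)\subset\{0\}$, and the
closedness of $A\dom H$. Its conclusion has the set $A\dom H+\Theta\supset M$
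in place of $M$. The second assumption forces $Az=0$ on $Z_0$, so
Theorem~\ref{t.sub} applies. The third assumption is not needed.
\end{remark}

Keeping the smaller set $M$ lets us obtain \cite[Theorem~8]{JM} without the
auxiliary mapping and the comparison of LSV functions used there. Below,
$\nabla F$ denotes the transposed Jacobian.

\begin{corollary}
Let $S=F+C$, where $F$ is continuously differentiable and $\gph C$ is a finite
union of convex polyhedra. Let $\bar v:=\bar y-F(\bar u)$ and
$DC(\bar u|\bar v)(w)\ne\varnothing$, and suppose that $\nabla F$ has a
semiderivative $B$ at $\bar u$ for $w$. With $A:=\nabla F(\bar u)$ and
$H:=D^*C(\bar u|\bar v)$, assume that
\begin{equation}\label{e.poly}
\big[\,0\in Az+H(z),\quad 0\in Bz+A\nu+H(\nu)\,\big]\Longrightarrow z=0.
\end{equation}
Then {\rm(c)} and {\rm(d)} of Theorem~{\rm\ref{t.main}} hold, and so does
{\rm(a)} if $DC(\bar u|\bar v)(w)$ is bounded.
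\end{corollary}

\begin{proof}
The diffeomorphism $(u,v)\mapsto(u,F(u)+v)$ maps $Q:=\gph C$ onto $G$.
Transforming tangents and normals by it gives
$E=A^\top w+DC(\bar u|\bar v)(w)$ and
\[
D^*S(u|y)(z)=\nabla F(u)z+\Gamma((u,y),z),\qquad
\Gamma((u,y),z):=D^*C(u|y-F(u))(z).
\]
Thus $\Reg=\ell$ for $\D=G$ and $\A(u,y)=\nabla F(u)$. It suffices to verify
(c), so let $Z_0\ne\varnothing$.

The cone $T_Q(x)^\circ$ depends only on which polyhedra contain $x$ and which
of their constraints are active. It therefore ranges over finitely many
polyhedral cones, and $N_Q(x)$ is the union of those occurring in every
neighborhood of $x$. This has two consequences. First,
$N_Q(x)\subset N_Q(\bar u,\bar v)$ for $x$ near $(\bar u,\bar v)$, so
\eqref{e.calm} holds with $c=0$. Second, the set $\rge(A+H)\supset M$ is a
linear image of a finite union of polyhedral cones, so it is closed. By
Theorem~\ref{t.sub} and \eqref{e.poly},
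\[
\inf_{\eta\in E}d\Reg(\bar u,\bar y)(w,\eta)\ge
\min_{z\in Z_0}\di[-Bz,\rge(A+H)]>0.\qedhere
\]
\end{proof}

\section{Conclusions}\label{s.con}

The criterion for metric 2-regularity, with its exact bound and its
Lipschitzian and covering forms, follows from Fermat's rule and compactness.
The function $q$ in \eqref{e.q} governs both notions considered here: the exact
bound is $1/q(\eta)$ for Gfrerer regularity and $1/\inf q$ for metric
2-regularity. When the graphical derivative is unbounded, as is typical for
inequality constraints, Theorem~\ref{t.main}(d) extends
Definition~\ref{d.m2r} so that the criterion and the bound stay valid. The
proofs rely on finite dimensions, both for the existence of minimizers and for
the extraction of subsequences.

\begin{thebibliography}{99}
\bibitem{Av} Avakov, E.R.: Extremum conditions for smooth problems with
equality-type constraints. USSR Comput. Math. Math. Phys. 25, 24--32 (1985)
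\bibitem{DR} Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution
Mappings, 2nd edn. Springer (2014)
\bibitem{Gf} Gfrerer, H.: On metric pseudo-(sub)regularity of multifunctions
and optimality conditions for degenerated mathematical programs. Set-Valued
Var. Anal. 22, 79--115 (2014)
\bibitem{Io} Ioffe, A.D.: Metric regularity. Theory and applications -- a
survey. arXiv:1505.07920 (2015)
\bibitem{IJ} Izmailov, A.F., Jelitte, M.: Covering for set-valued mappings in
the absence of metric regularity. Preprint, Optimization Online (2026)
\bibitem{J} Jelitte, M.: First- and Second-Order Conditions for Stability
Properties and Error Bounds for Generalized Equations, and Applications.
Dissertation, TU Dresden (2024)
\bibitem{JM} Jelitte, M., Mordukhovich, B.S.: The least singular value function
in variational analysis. Preprint, arXiv and Optimization Online (March 2025)
\bibitem{Mo93} Mordukhovich, B.S.: Complete characterization of openness,
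metric regularity, and Lipschitzian properties of multifunctions. Trans. Amer.
Math. Soc. 340, 1--35 (1993)
\bibitem{Mo18} Mordukhovich, B.S.: Variational Analysis and Applications.
Springer (2018)
\bibitem{NL} Nam, N.M., Lafferriere, G.: Lipschitz properties of nonsmooth
functions and set-valued mappings via generalized differentiation and
applications. arXiv:1302.1794 (2013)
\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer
(1998)
\bibitem{Tr} Tret'yakov, A.A.: Necessary and sufficient conditions for
optimality of $p$-th order. USSR Comput. Math. Math. Phys. 24, 123--127 (1984)
\end{thebibliography}

\end{document}
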